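# Necessary and Sufficient Conditions for the Lagrangian Dual Approach to Source Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Qi, Xiu and Yuan formulated the single-source localization problem (SSLP) as a Euclidean distance embedding problem. They proved that its Lagrangian dual is equivalent to the Generalized Trust-Region Subproblem (GTRS), assuming that the GTRS is not in the hard case, that the dual has a solution, and that this solution yields a primal optimum. Assuming only that the anchors affinely span the space, we determine exactly when the duality gap is zero and when a dual solution exists. The gap is zero if and only if the GTRS multiplier is at least an explicit threshold. This condition fails in the hard case, and for distant sources it can fail under arbitrarily small noise. We then give the source a weight, which changes the dual but not the estimator, and prove that a small weight closes the gap on every instance outside the hard case. The zero-gap criterion extends to multiple sources with all pairwise distances measured. There it holds below a noise level that depends on the spread of the points and not on their number.

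**Index Terms**—Euclidean distance matrix, Lagrangian duality, generalized trust-region subproblem, stress matrix.

## I. INTRODUCTION

The single-source localization problem (SSLP) asks for the position of a source from noisy distances to known anchors. Its least-squares formulation in the squared domain is nonconvex. Beck et al. [4] nevertheless solved it globally, as a Generalized Trust-Region Subproblem (GTRS). Later global methods include a semidefinite relaxation with purification [17] and an eigenvalue formulation [10].

Qi, Xiu and Yuan [13] studied the Lagrangian dual of a rank-constrained Euclidean distance matrix (EDM) model, which also applies to several sources. Their main theorem [13, Thm. 4.3] identifies the GTRS multiplier with $-2$ times one dual variable. In addition to the regularity assumptions of [4], it assumes that a dual solution exists and that the associated projection solves the primal problem. Neither assumption is easy to secure. Existence is proved under the Slater condition [13, Prop. 3.4]. That condition makes the anchors affinely independent, so it fails already for four anchors in the plane (see [9] on this degeneracy). Primal optimality is derived from an eigenvalue test at the unknown dual solution [13, Thm. 3.6].

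Shi and Li [16] treated the degeneracy by facial reduction and then used a penalty method. For general low-rank approximation, Grussler et al. [7] related the dual to a convex envelope (see also [2]) and gave a sufficient singular value test at a dual solution. Hou et al. [8] showed, for affine-constrained proximal problems, that attained strong duality is equivalent to the solvability of a multiplier inclusion, and they gave local sufficient conditions for it. The landscape theorems of [6], [19] concern noiseless data without anchors. To our knowledge, it has not been determined for which localization data the dual of [13] is exact or solvable. Our contributions are the following. They all assume that the anchors affinely span the space.

(i) For one source, we give closed-form necessary and sufficient conditions for a zero gap and for the existence of a dual solution (Thm. 4.1). If the anchors are affinely dependent, then for almost all data the existence of a dual solution already implies the conclusions of [13, Thm. 4.3] (Cor. 4.2). The dual of [13] is exact on a strictly smaller set of instances than the one covered in [4].

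(ii) We remove this difference by weighting the source. Some weight gives a zero gap if and only if the GTRS is not in the hard case, and for almost all data a suitable weight is given by a formula. In all cases the relative gap is at most linear in the weight (Thm. 4.3).

(iii) For $k$ sources with all pairwise distances measured, the gap is zero if and only if an explicit $k\times k$ matrix is positive semidefinite (Thm. 3.4). We verify this condition under a noise bound that does not involve the number of sources or anchors (Thm. 3.5).

The model is as follows. The anchors $a_1,\dots,a_m\in\Re^r$ are the rows of $A$ and are centered, so $\sum_i a_i=0$. We put $S:=A^TA$ and assume throughout:

**(H1)** The anchors affinely span $\Re^r$, that is, $\sigma:=\lambda_{\min}(S)>0$.

Given measured ranges $r_1,\dots,r_m$, the SSLP is
$$\min_{x\in\Re^r}\ f(x):=\sum_{i=1}^m\big(\|x-a_i\|^2-r_i^2\big)^2.\tag{1}$$

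Sect. II collects the known results that we use. Sect. III analyzes the dual for any number of sources, and Sect. IV compares it with the GTRS. Examples are in Sect. V, and Sect. VI concludes.

## II. BACKGROUND ON EUCLIDEAN DISTANCE EMBEDDING

Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices with the trace inner product. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\lambda_i(\cdot)$ for the $i$th largest eigenvalue and $M^\dagger$ for the pseudoinverse. The vector of ones is $e$, and the last coordinate vector is $e_n$.

**(a) Scaled EDMs.** Fix $q\in\Re^n$ with positive entries. Put $W:=\mathrm{Diag}(q)$, $J:=I-qq^T/\|q\|^2$ and
$$\mathcal K(r):=\{Y\in\mathcal S^n:\ JYJ\succeq0,\ \mathrm{rank}(JYJ)\le r\}.$$
For a matrix $Z$ with rows $z_1^T,\dots,z_n^T$, define
$$\mathcal D(Z)_{ij}:=q_iq_j\|z_i-z_j\|^2,\qquad G(Z):=JWZZ^TWJ.$$
Then $-J\mathcal D(Z)J=2G(Z)$. A matrix $Y$ with zero diagonal belongs to $\mathcal K(r)$ if and only if $Y=-\mathcal D(Z)$ for some $Z\in\Re^{n\times r}$. This is the Schoenberg–Young–Householder theorem [15], [20], applied to $-W^{-1}YW^{-1}$. The setting of [13] is $q=e$. Diagonal weights are a standard device in EDM computations; see [12], [14].

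**(b) Projection onto $\mathcal K(r)$.** The next lemma is stated for $q=e$ in [13, Lemmas 3.1, 3.2 and 3.5], following [14]. An orthogonal change of basis gives it for every $q$.

**Lemma 2.1:** The points of $\mathcal K(r)$ nearest to $B\in\mathcal S^n$ are
$$B-JBJ+\sum_{i\le r}\max\{\lambda_i,0\}\,p_ip_i^T,$$
where $\sum_i\lambda_ip_ip_i^T$ runs over the spectral decompositions of $JBJ$ with $\lambda_1\ge\dots\ge\lambda_n$. In particular, the nearest point is unique if and only if
$$\lambda_{r+1}\le0\quad\text{or}\quad\lambda_r>\lambda_{r+1}.\tag{2}$$
The function $\Xi(B):=\frac12\|B\|^2-\frac12\mathrm{dist}(B,\mathcal K(r))^2$ is convex, and $\partial\Xi(B)$ is the convex hull of the nearest points.

**(c) Procrustes analysis.** Two configurations with the same pairwise distances differ by a rigid motion. We also need a stable version of this fact.

**Lemma 2.2:** [18, Lemma 5.4] If $Z,Z_0\in\Re^{n\times r}$ and $Z_0$ has rank $r$, then
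$$\min_{O^TO=I}\|ZO-Z_0\|^2\le\frac{\|ZZ^T-Z_0Z_0^T\|^2}{2(\sqrt2-1)\,\lambda_r(Z_0Z_0^T)}.$$

## III. LAGRANGIAN DUAL APPROACH

In this section there are $k\ge1$ sources, and $n:=m+k$. We state the dual problem, bound its value from both sides, and combine the bounds into an exact criterion.

### A. The Embedding Problem and Its Dual

Fix a weight $\omega>0$. Set $q_i=1$ for $i\le m$ and $q_i=\sqrt\omega$ for $i>m$. The data are distances $d_{ij}=d_{ji}$ for all pairs, with $d_{ii}=0$ and $d_{ij}=\|a_i-a_j\|$ for $i,j\le m$. Put $D_{ij}:=q_iq_jd_{ij}^2$. For source positions $X\in\Re^{k\times r}$, let
$$Z:=\begin{bmatrix}A\\X\end{bmatrix},\qquad R_{ij}:=\|z_i-z_j\|^2-d_{ij}^2,\qquad F(X):=\sum_{i<j}q_i^2q_j^2R_{ij}^2.$$
The function $F$ is coercive, so it has a global minimizer. For $k=1$ and $d_{in}=r_i$ we have $F=\omega f$, and the minimizers do not depend on $\omega$.

Let $\mathcal B\subset\mathcal S^n$ consist of the matrices that vanish outside the diagonal and the leading $m\times m$ block. By Sect. II,
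$$v_p:=\min_XF(X)=\min\Big\{\tfrac12\|Y+D\|^2:\ Y+D\perp\mathcal B,\ Y\in\mathcal K(r)\Big\}.\tag{3}$$
With $L(Y,U):=\frac12\|Y+D\|^2-\langle U,Y+D\rangle$, the dual problem is
$$v_d:=\sup_{U\in\mathcal B}\theta(U),\qquad\theta(U):=\min_{Y\in\mathcal K(r)}L(Y,U).\tag{4}$$
For $\omega=1$ these are problems (9) and (10) of [13]. There $U$ is written $\mathcal A^*(y)$, and for one source $U_{nn}$ is written $u_{m+1}$. Always $0\le\theta(0)\le v_d\le v_p$.

The minimizers of $L(\cdot,U)$ are the projections of $U-D$ onto $\mathcal K(r)$, and $\theta(U)=-\Xi(U-D)-\langle U,D\rangle+\frac12\|D\|^2$. By Lemma 2.1, $\theta$ is concave and continuous. Moreover, $U$ solves (4) if and only if
$$\widetilde Y+D\perp\mathcal B\ \text{ for some convex combination $\widetilde Y$ of minimizers of }L(\cdot,U).\tag{5}$$
We call a dual solution $U$ *regular* if (2) holds for $B=U-D$. This is the hypothesis of [13, Thm. 3.6]. For a regular solution, (5) shows that the unique minimizer of $L(\cdot,U)$ is feasible in (3). It is then the unique solution of (3), and $v_d=v_p$.

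**Lemma 3.1:** Let $Y\in\mathcal K(r)$, $U\in\mathcal B$ and $\Psi:=Y+D-U$. Then $Y$ minimizes $L(\cdot,U)$ if and only if
$$\Psi q=0,\qquad\Psi JYJ=0,\qquad\Psi\succeq-\lambda_r(JYJ)I.$$
If these conditions hold and $\lambda_r(JYJ)>0$, then $Y$ is the only minimizer if and only if $\Psi\succ-\lambda_r(JYJ)I$.

*Proof:* Put $B=U-D$, so that $\Psi=Y-B$. The identity $Y-JYJ=B-JBJ$ is equivalent to $\Psi q=0$, and it gives $JBJ=JYJ-\Psi$. The second condition says that $JYJ$ is part of a spectral decomposition of $JBJ$. The third says that no discarded eigenvalue exceeds $\lambda_r(JYJ)$. Now apply Lemma 2.1. ∎

### B. Two Bounds on the Dual Value

Fix $X$ and put $\overline Z:=W[Z,\ e]$. Its range is $\mathrm{range}\,G(Z)+\Re q$. Let $P$ be the orthogonal projector onto the orthogonal complement of this range. Define
$$\lambda:=\lambda_r(G(Z)),\qquad\Omega:=\mathrm{Diag}(RW^2e)-WRW,\qquad\Gamma:=\Omega+2\lambda P.\tag{6}$$
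Up to scaling, $\Omega$ is the stress matrix of rigidity theory [5], with the residuals as stresses. It satisfies $\Omega q=0$ and
$$v^T\Omega v=\sum_{i<j}q_i^2q_j^2R_{ij}\,(v_i/q_i-v_j/q_j)^2.\tag{7}$$

The subscripts $a$ and $s$ refer to the anchor and source indices. For a matrix, a single subscript $s$ selects the last $k$ columns. By (H1), $\lambda>0$, and no nonzero vector in the range of $\overline Z$ vanishes on the anchors. Hence $P_{ss}\succ0$.

The $i$th row of $\Omega WZ$ is $q_i\sum_jq_j^2R_{ij}(z_i-z_j)^T$. For a source, this is a positive multiple of the gradient of $F$ in $z_i$. Therefore
$$X\text{ is stationary for }F\iff\Omega_s^T\overline Z=0.\tag{8}$$

The lower bound comes from a positive semidefinite completion by the generalized Schur complement [1].

**Proposition 3.2:** Let $X$ be a stationary point of $F$.

(i) There is $U\in\mathcal B$ with $\theta(U)=F(X)$ if and only if
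$$\Gamma_{ss}\succeq0\quad\text{and}\quad\ker\Gamma_{ss}\subseteq\ker\Gamma_{as}.\tag{9}$$
In that case one may take
$$U=D-\mathcal D(Z)+2\lambda P-\Gamma_s\Gamma_{ss}^\dagger\Gamma_s^T.\tag{10}$$

(ii) If $\frac12\le t<1$ and $t\Omega_{ss}+2\lambda P_{ss}\succ0$, then $v_d\ge(2t-1)^2F(X)$.

*Proof:* Put $\overline Y:=-\mathcal D(Z)$ and $E:=\overline Y+D=-WRW$. Then $E\perp\mathcal B$ and $\frac12\|E\|^2=F(X)$.

(i) We have $\theta(U)=F(X)$ exactly when $\overline Y$ minimizes $L(\cdot,U)$. By Lemma 3.1, this means that $\Psi=E-U$ satisfies
$$\Psi\overline Z=0,\qquad\Psi+2\lambda P\succeq0.\tag{11}$$

Suppose (11) holds. The matrix $\Psi-\Omega$ lies in $\mathcal B$ and annihilates $q$. Each of its source rows has at most one nonzero entry, so these rows vanish. Thus $\Gamma_s$ forms the last $k$ columns of the positive semidefinite matrix $\Psi+2\lambda P$, which gives (9).

Conversely, assume (9) and put $M:=\Gamma_s\Gamma_{ss}^\dagger\Gamma_s^T\succeq0$. The kernel condition gives $M_s=\Gamma_s$, and (8) gives $M\overline Z=0$. Hence $\Psi:=M-2\lambda P$ satisfies (11) and $\Psi_s=\Omega_s$. Since $E-\Omega$ is diagonal, $U=E-\Psi$ lies in $\mathcal B$. This matrix is (10).

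(ii) Replace $D$ by $\mathcal D(Z)+tE$. Then $X$ remains stationary and $\Omega$ becomes $t\Omega$. Part (i) provides $U_t\in\mathcal B$ such that
$$\tfrac12\|\Delta\|^2+t\langle E,\Delta\rangle-\langle U_t,\Delta\rangle\ge0\qquad\text{for all }\Delta=Y-\overline Y,\ Y\in\mathcal K(r).$$
Let $\beta:=2-1/t\in[0,1)$. For the original data,
$$L(Y,\beta U_t)\ge F(X)+\frac{1-\beta}2\|\Delta\|^2+(1-\beta t)\langle E,\Delta\rangle\ge\Big(1-\frac{(1-\beta t)^2}{1-\beta}\Big)F(X).$$
The last factor equals $1-4t(1-t)=(2t-1)^2$. ∎

For the upper bound, we lift the sources into one more dimension and write the result as the midpoint of two points of $\mathcal K(r)$. The argument is motivated by the convex envelope description of the dual in [2], [7].

**Proposition 3.3:** Let $X$ be arbitrary and let $v\in\Re^n$ satisfy $v_a=0$. Then, as $t\downarrow0$,
$$v_d\le F(X)+2t\,v^T\Gamma v+O(t^2).$$

*Proof:* Let $Z_t:=[Z,\ \sqrt t\,W^{-1}v]$ and $Y_t:=-\mathcal D(Z_t)$. The anchors do not move, so $Y_t+D\perp\mathcal B$. By (7),
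$$\tfrac12\|Y_t+D\|^2=F(X)+2t\,v^T\Omega v+O(t^2).$$

The matrix $G(Z_t)=G(Z)+tJvv^TJ$ has rank at most $r+1$. Write its spectral decomposition as $\sum_{i\le r+1}\mu_ip_ip_i^T$, with the $\mu_i$ nonincreasing. The projection of $Jv$ onto $\ker G(Z)$ is $Pv$, and this kernel has dimension $n-r$. The Courant–Fischer theorem therefore gives
$$\mu_{r+1}\le t\,v^TPv,\qquad\mu_r\le\lambda+t\|v\|^2.$$

Put $\Delta:=\sqrt{\mu_r\mu_{r+1}}\,(p_rp_{r+1}^T+p_{r+1}p_r^T)$. Then $J\Delta J=\Delta$ and
$$G(Z_t)\pm\Delta=\sum_{i<r}\mu_ip_ip_i^T+g_\pm g_\pm^T,\qquad g_\pm:=\sqrt{\mu_r}\,p_r\pm\sqrt{\mu_{r+1}}\,p_{r+1}.$$
Hence $Y_t\pm2\Delta\in\mathcal K(r)$. Averaging $L(\cdot,U)$ over these two points eliminates $U$. For every $U\in\mathcal B$ we obtain
$$\theta(U)\le\tfrac12\|Y_t+D\|^2+4\mu_r\mu_{r+1}\le F(X)+2t\,v^T(\Omega+2\lambda P)v+O(t^2),$$
with a remainder that does not depend on $U$. ∎

### C. Zero Duality Gap and Optimal Dual Solutions

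**Theorem 3.4:** Assume (H1). Let $X$ be any global minimizer of $F$, and let $\Gamma$ be given by (6).

(i) $v_d=v_p$ if and only if $\Gamma_{ss}\succeq0$.

(ii) The gap is zero and (4) has a solution if and only if (9) holds.

(iii) Problem (4) has a regular solution if and only if $\Gamma_{ss}\succ0$.

*Proof:* (i) If $\Gamma_{ss}\not\succeq0$, Prop. 3.3 gives $v_d<v_p$. If $\Gamma_{ss}\succeq0$, then for $\frac12\le t<1$,
$$t\Omega_{ss}+2\lambda P_{ss}=t\Gamma_{ss}+2(1-t)\lambda P_{ss}\succ0.$$
Letting $t\uparrow1$ in Prop. 3.2(ii) gives $v_d\ge v_p$.

(ii) This is Prop. 3.2(i).

(iii) If $\Gamma_{ss}\succ0$, choose $\lambda'\in(0,\lambda)$ with $\Omega_{ss}+2\lambda'P_{ss}\succ0$. Carry out the construction of (10) with $\lambda'$ in place of $\lambda$. It gives $\Psi\overline Z=0$ and $\Psi\succeq-2\lambda'P\succ-2\lambda I$. By Lemma 3.1, $-\mathcal D(Z)$ is the only minimizer of $L(\cdot,U)$, so $U$ is a regular solution.

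Conversely, let $U$ be a regular solution. The only minimizer of $L(\cdot,U)$ is then $-\mathcal D(Z)$. By Lemma 3.1, $\Psi\overline Z=0$ and $\Psi+2\lambda'P\succeq0$ for some $\lambda'<\lambda$. As before, $\Psi_s=\Omega_s$. Hence $\Gamma_{ss}\succeq2(\lambda-\lambda')P_{ss}\succ0$. ∎

### D. A Noise Bound Independent of the Network Size

We now verify the criterion from assumptions on the true positions and the noise. As in [3], we first locate a global minimizer and then check the certificate there. The difficulty is that $P_{ss}$ has small eigenvalues when the sources greatly outnumber the anchors. Stationarity makes $\Omega_{ss}$ small in the same directions.

**Theorem 3.5:** Let $\omega=1$. Let the true points $z_1^0,\dots,z_n^0$, with the anchors first, be scaled to have diameter at most $1$. Suppose that the covariance matrix $S/m$ of the anchors and the covariance matrix of all $n$ points are both $\succeq\alpha I$, where $\alpha>0$. Suppose that the errors $N_{ij}:=d_{ij}^2-\|z_i^0-z_j^0\|^2$ satisfy
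$$\max_i\frac1n\sum_jN_{ij}^2\le\epsilon^2,\qquad\frac1{mk}\sum_{i\le m<j}N_{ij}^2\le\epsilon^2,\qquad0\le\epsilon\le\frac{\alpha^{5/2}}{13}.$$
Then (4) has a regular solution. In particular, $v_d=v_p$ and (3) has a unique solution.

*Proof:* Let $X$ be a global minimizer. We show that $\Gamma_{ss}\succ0$. The diameter bound gives $\alpha\le\frac14$, so $\epsilon\le0.01\alpha$. We write rms for the root mean square over $j=1,\dots,n$.

*Step 1: Average errors.* Let $y_j^0$ be the true points shifted to have mean zero. Let $y_j$ be the points $z_j$, shifted to have mean zero and then aligned with the $y_j^0$ by an optimal orthogonal map. Put $\xi_j:=y_j-y_j^0$ and $\nu_j:=\|y_j\|^2-\|y_j^0\|^2$. Then
$$R+N=(\nu e^T+e\nu^T)-2\big(G(Z)-G(Z^0)\big),$$
and the two terms on the right are orthogonal. Optimality gives $\|R\|\le\|N\|\le n\epsilon$. Therefore $\mathrm{rms}\,\nu_j\le\sqrt2\,\epsilon$ and $\|G(Z)-G(Z^0)\|\le n\epsilon$. Since $\lambda_r(G(Z^0))\ge n\alpha$, Weyl's inequality and Lemma 2.2 give
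$$\lambda\ge0.99\,n\alpha,\qquad\mathrm{rms}\,\|\xi_j\|\le1.1\,\epsilon/\sqrt\alpha.$$

*Step 2: Moving one source.* Fix $i>m$ and move $y_i$ alone to $y_i^0$. For $j\ne i$, the residual $R_{ij}$ becomes
$$R'_{ij}:=\|y_i^0-y_j\|^2-d_{ij}^2=\nu_j-2\langle y_i^0,\xi_j\rangle-N_{ij}.$$
Define $R'_{ii}$ by the same formula. By optimality, $R_{ii}=0$ and $\|y_i^0\|\le1$,
$$\mathrm{rms}\,R_{ij}\le\mathrm{rms}\,R'_{ij}\le\sqrt2\,\epsilon+2.2\,\epsilon/\sqrt\alpha+\epsilon\le3.5\,\epsilon/\sqrt\alpha.$$
Bounding the absolute row sums of $\Omega_{ss}$, we obtain
$$\|\Omega_{ss}\|_2\le7n\epsilon/\sqrt\alpha.\tag{12}$$
Also $R_{ij}-R'_{ij}=\nu_i-2\langle\xi_i,y_j\rangle$ for all $j$. The $y_j$ have mean zero, so the mean square of this difference is at least $4(\lambda/n)\|\xi_i\|^2$. Its rms is at most $7\epsilon/\sqrt\alpha$. Hence $\|\xi_i\|\le3.6\,\epsilon/\alpha\le0.1$ for every source $i$.

*Step 3: Moving all sources rigidly.* Place each source $j$ at $z_j^0+\xi_j$. This preserves the distances between sources. Each anchor–source residual is then at most $2.1\|\xi_j\|+|N_{ij}|$ in absolute value. By optimality,
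$$\|\Omega_{sa}\|_2\le\|R_{sa}\|\le\sqrt{mk}\,(7.56\,\epsilon/\alpha+\epsilon)\le8\sqrt{mk}\,\epsilon/\alpha.\tag{13}$$
The anchors are centered and $\mathrm{trace}(S)/m\ge\alpha$. It follows that
$$\frac1k\sum_{j>m}(\alpha+\|z_j\|^2)\le\frac1{mk}\sum_{i\le m<j}\|a_i-z_j\|^2\le1+\epsilon+\frac{8\epsilon}\alpha\le1.1.\tag{14}$$

*Step 4: The certificate.* Let $v\ne0$ satisfy $v_a=0$. Put $p:=Pv\ne0$ and $w:=v-p$. Then $w_j=b_0+b^Tz_j$ for some $b_0,b$, and $w_a=-p_a$. Thus $\|p_a\|^2\ge m(b_0^2+\alpha\|b\|^2)$. By the Cauchy–Schwarz inequality and (14),
$$\|w_s\|^2\le(b_0^2+\alpha\|b\|^2)\sum_{j>m}\Big(1+\frac{\|z_j\|^2}{\alpha}\Big)\le\frac{1.1\,k}{\alpha m}\|p_a\|^2.$$
By (8), $\Omega_{ss}w_s=-\Omega_{sa}w_a=\Omega_{sa}p_a$. Hence
$$v^T\Omega v=p_s^T\Omega_{ss}p_s+(2p_s+w_s)^T\Omega_{sa}p_a.$$
Using (12), (13), $2\|p_s\|\|p_a\|\le\|p\|^2$ and $\sqrt{mk}\le n/2$, we get
$$|v^T\Omega v|\le(7\alpha+4\sqrt\alpha+8.4)\frac{n\epsilon}{\alpha^{3/2}}\|p\|^2\le n\alpha\|p\|^2<2\lambda\|p\|^2.$$
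So $v^T\Gamma v>0$, and Thm. 3.4(iii) applies. ∎

## IV. EQUIVALENCE TO GTRS

From now on $k=1$. We recall the GTRS, determine when it agrees with the dual, and then study the effect of the weight.

### A. GTRS and Its Optimality Condition

Let $\overline A:=[-2A,\ e]$ and $c_i:=r_i^2-\|a_i\|^2$. The residual vector of (1) is $\overline A(x;\|x\|^2)-c$. The GTRS of [4] minimizes $\|\overline A(x;\rho_0)-c\|^2$ subject to $\|x\|^2=\rho_0$. Without the constraint, the minimizer is $(\hat x;\gamma)$, where
$$\hat x:=-\tfrac12S^{-1}A^Tc,\qquad\gamma:=e^Tc/m.$$
Since $A^Te=0$,
$$f(x)=4(x-\hat x)^TS(x-\hat x)+m(\|x\|^2-\gamma)^2+\mathrm{dist}(c,\mathrm{range}\,\overline A)^2.\tag{15}$$
In these coordinates, Moré's characterization [11, Thm. 3.2] (see [13, Eq. (26)]) says that $x$ solves (1) if and only if
$$(4S+\rho I)x=4S\hat x\quad\text{and}\quad\rho\ge-4\sigma,\tag{16}$$
where the GTRS multiplier is
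$$\rho=2m(\|x\|^2-\gamma)=2\sum_{i=1}^m\big(\|x-a_i\|^2-r_i^2\big).\tag{17}$$
For such an $x$, (15) gives
$$f(x')-f(x)=(x'-x)^T(4S+\rho I)(x'-x)+m(\|x'\|^2-\|x\|^2)^2.$$
So all global minimizers have the same multiplier. The second assumption of [4], [13] is:

**(H2)** $\rho>-4\sigma$.

Under (H2) the minimizer is unique. The remaining case, $\rho=-4\sigma$, is the *hard case*.

### B. The Exact Range of the Equivalence

Define
$$h(x):=\frac1m+x^TS^{-1}x,\qquad\tau_\omega(x):=\frac{4\lambda_{\min}\big(S+\frac{m\omega}{m+\omega}xx^T\big)}{1+\omega h(x)}.$$
Since $0\preceq xx^T\preceq(x^TS^{-1}x)S$, we have
$$\frac{4\sigma}{1+\omega h(x)}\le\tau_\omega(x)<4\sigma.\tag{18}$$
The following is our main result. The dual of [13] is the case $\omega=1$.

**Theorem 4.1:** Assume (H1) and let $\omega>0$. Let $x$ be any global minimizer of (1), with multiplier $\rho$.

(i) $v_d=v_p$ if and only if $\rho\ge-\tau_\omega(x)$. In that case (H2) holds.

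(ii) Problem (4) has a solution if and only if $\rho>-\tau_\omega(x)$ or $c\in\mathrm{range}\,\overline A$. It has a regular solution if and only if $\rho>-\tau_\omega(x)$.

(iii) Every $U\in\mathcal B$ satisfies
$$(\rho+2U_{nn})^2\le4\Big(2+\frac m\omega\Big)\big(v_p-\theta(U)\big).$$
Thus, if the gap is zero, then $\rho=-2U_{nn}$ at every dual solution, and $-2U_{nn}\to\rho$ along every maximizing sequence.

*Proof:* (i) By (6) and (17), $\Omega_{nn}=\rho/2$. The nonzero eigenvalues of $G(Z)$ are those of
$$Z^TWJWZ=S+\frac{m\omega}{m+\omega}xx^T.$$
With $\bar x:=(x;1)$, the matrix $\overline Z^T\overline Z$ is the sum of $\omega\bar x\bar x^T$ and the block diagonal matrix with blocks $S$ and $m$. The Sherman–Morrison formula gives
$$P_{nn}=1-\omega\bar x^T(\overline Z^T\overline Z)^{-1}\bar x=\frac1{1+\omega h(x)}.$$
Hence $2\Gamma_{nn}=\rho+\tau_\omega(x)$. Part (i) follows from Thm. 3.4(i) and (18).

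(ii) The statement about regular solutions is Thm. 3.4(iii). It remains to show that, when $\rho\le-\tau_\omega(x)$, a dual solution exists exactly if $c\in\mathrm{range}\,\overline A$.

Let $V:=(\mathrm{range}\,\overline A)\times\Re$. This subspace has dimension $r+2$ and contains $q$, $e_n$ and the range of $\overline Z$. For $y\in\Re^r$ and $t\ge0$, put
$$Y(y,t):=-\mathcal D\left(\begin{bmatrix}A&0\\y^T&\sqrt t\end{bmatrix}\right).$$
Then $Y(y,t)+D\perp\mathcal B$. The first $m$ entries of $(Y(y,t)+D)e_n$ form the vector $\sqrt\omega\,\big(c-\overline A(y;\|y\|^2+t)\big)$. Therefore
$$(Y(y,t)+D)e_n\in V\iff c\in\mathrm{range}\,\overline A.\tag{19}$$
The matrix $JY(y,t)J$ has rank $r$ if $t=0$, and it has range $V\cap q^\perp$ if $t>0$.

*Necessity.* Let $U$ solve (4). There are two cases.

Case 1: $\rho=-\tau_\omega(x)$. The gap is zero and $\Gamma_{nn}=0$, so (9) gives $\Gamma e_n=0$. Thus $\Omega e_n=-2\lambda Pe_n\in V$. The vector $\Omega e_n$ differs from $(Y(x,0)+D)e_n$ by a multiple of $e_n$, so (19) gives $c\in\mathrm{range}\,\overline A$.

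Case 2: $\rho<-\tau_\omega(x)$. The gap is positive. Put $B=U-D$, and let $\widetilde Y$ be as in (5), a combination of minimizers $Y_l$ with positive coefficients. It has zero diagonal, agrees with $-D$ on the anchor block, and satisfies $J\widetilde YJ\succeq0$. By Sect. II, $\widetilde Y=Y(y,t)$ for some $y$ and some $t\ge0$.

Suppose $t=0$. If $JBJ$ has fewer than $r$ positive eigenvalues, the minimizer of $L(\cdot,U)$ is unique. Otherwise each $JY_lJ$ has rank $r$. Its range then equals that of $J\widetilde YJ$, and it agrees with $JBJ$ on this range. In both situations all $Y_l$ equal $\widetilde Y$. So a feasible point of (3) minimizes $L(\cdot,U)$, which contradicts the positive gap.

Hence $t>0$. By Lemma 3.1, $\widetilde\Psi:=\widetilde Y+D-U$ annihilates $q$, so $\widetilde\Psi=J\widetilde YJ-JBJ$. By Lemma 2.1, $JBJ$ commutes with every $JY_lJ$. Thus $\widetilde\Psi$ commutes with $J\widetilde YJ$ and preserves its range $V\cap q^\perp$. It follows that $\widetilde\Psi V\subseteq V$, and in particular $\widetilde\Psi e_n\in V$. Since $Ue_n=U_{nn}e_n$, (19) again gives $c\in\mathrm{range}\,\overline A$.

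*Sufficiency.* Let $c\in\mathrm{range}\,\overline A$, so that $r_i^2=\|a_i\|^2-2a_i^T\hat x+\gamma$. Then
$$d_{ij}^2=T_{ii}+T_{jj}-2T_{ij},\qquad T:=\begin{bmatrix}AA^T&A\hat x\\\hat x^TA^T&\gamma\end{bmatrix}.$$
So the range of $JDJ=-2JWTWJ$ lies in $V$. Let $\Pi$ be the orthogonal projector onto $V$. It commutes with $J$, and $\Pi U\Pi\in\mathcal B$ for all $U\in\mathcal B$.

For $Y\in\mathcal K(r)$, put $Y':=\Pi(Y+D)\Pi-D$. Then $JY'J=\Pi JYJ\Pi$, so $Y'\in\mathcal K(r)$. Moreover $L(Y,\Pi U\Pi)\ge L(Y',U)$. Therefore $\theta(\Pi U\Pi)\ge\theta(U)$, and it suffices to maximize $\theta$ over the subspace $\{U\in\mathcal B:U=\Pi U\Pi\}$.

The matrix $JY(0,1)J$ is positive definite on $V\cap q^\perp$. So there is $\delta>0$ such that, for every nonzero $U$ in this subspace, $Y_U:=Y(0,1)+\delta U/\|U\|$ satisfies $JY_UJ=\sum_{l=1}^{r+1}g_lg_l^T$ with $g_l\perp q$. Thus $Y_U$ is the average of the $r+1$ matrices
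$$Y_U-JY_UJ+(r+1)g_lg_l^T\in\mathcal K(r),$$
which are bounded uniformly in $U$. Averaging $L(\cdot,U)$ over them gives, for a constant $C$,
$$\theta(U)\le C-\langle U,Y_U+D\rangle=C-\delta\|U\|.$$
Since $\theta$ is continuous, it attains its supremum.

(iii) For every $t\in\Re$, the matrix $Y=Y(x,0)+t(qe_n^T+e_nq^T)$ lies in $\mathcal K(r)$. By (17),
$$\theta(U)\le L(Y,U)=v_p-t\sqrt\omega\,(\rho+2U_{nn})+t^2(m+2\omega).$$
Minimizing over $t$ proves the inequality. ∎

If $m\ge r+2$, the condition $c\in\mathrm{range}\,\overline A$ confines the squared ranges to a proper affine subspace. The next statement then covers almost all data.

**Corollary 4.2:** Assume (H1) and $c\notin\mathrm{range}\,\overline A$. If $U$ is any solution of (4), then $v_d=v_p$, (H2) holds, $\rho=-2U_{nn}$, and the unique solution of (1) is
$$x=-(2S-U_{nn}I)^{-1}A^Tc.$$

*Proof:* Thm. 4.1(ii) gives $\rho>-\tau_\omega(x)$. Apply parts (i) and (iii), and then (16). ∎

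Two remarks relate these results to [13].

(R1) The hypotheses of [13, Thm. 4.3] imply $\theta(U)=v_p$. That theorem therefore follows from (3) and Thm. 4.1(iii), and its assumption (H2) is redundant by Thm. 4.1(i).

(R2) The discussion after [13, Thm. 4.3] leaves open whether the gap can vanish in the hard case. Under (H1) it cannot.

### C. Closing the Gap by Weighting the Source

For $\omega=1$, the GTRS method of [4] applies but the dual has a gap precisely when $-4\sigma<\rho<-\tau_1(x)$. A smaller weight removes these exceptions. The number of dual variables is unchanged, and evaluating $\theta$ still takes one spectral decomposition.

**Theorem 4.3:** Assume (H1) and let $x$ be a global minimizer of (1).

(i) The following are equivalent:

- (a) (H2) holds;
- (b) $v_d=v_p$ for some $\omega>0$;
- (c) for all sufficiently small $\omega>0$, problem (4) has a regular solution $U$, the projection of $U-D$ onto $\mathcal K(r)$ solves (3), and $\rho=-2U_{nn}$.

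(ii) Let $\hat x_\sigma$ be the component of $\hat x$ in $\ker(S-\sigma I)$. If $\gamma\le0$, the conclusions in (c) hold for every $\omega>0$. If $\gamma>0$ and $\hat x_\sigma\neq0$, they hold for
$$0<\omega\le\frac{\|\hat x_\sigma\|}{\sqrt\gamma\,(1/m+\gamma/\sigma)}.\tag{20}$$

(iii) For every $\omega>0$, with or without (H2), $v_p-v_d\le4\omega h(x)\,v_p$.

*Proof:* By Thm. 4.1, the conclusions in (c) hold for a given $\omega$ if and only if $\rho>-\tau_\omega(x)$.

(i) By (18), $\tau_\omega(x)\to4\sigma$ as $\omega\downarrow0$, so (a) implies (c). Clearly (c) implies (b), and (b) implies (a) by Thm. 4.1(i).

(ii) Since $\tau_\omega(x)>0$, we may assume $\rho<0$. Then $\|x\|^2<\gamma$ by (17), so $\gamma>0$. Put $\eta:=\|\hat x_\sigma\|/\sqrt\gamma$. Condition (20) gives $\omega h(x)<\eta$. Projecting the equation in (16) onto $\ker(S-\sigma I)$ gives $4\sigma\|\hat x_\sigma\|\le(4\sigma+\rho)\sqrt\gamma$. Hence
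$$-\rho\le4\sigma(1-\eta)<\frac{4\sigma}{1+\omega h(x)}\le\tau_\omega(x).$$

(iii) Put $\kappa:=\omega h(x)$. Since $v_d\ge0$, we may assume $\kappa<1$. For $\frac12\le t<1/(1+\kappa)$, (16) and (18) give
$$2(t\Omega_{nn}+2\lambda P_{nn})=t\rho+\tau_\omega(x)>0.$$
Letting $t\uparrow1/(1+\kappa)$ in Prop. 3.2(ii), we obtain
$$v_d\ge\Big(\frac{1-\kappa}{1+\kappa}\Big)^2v_p\ge(1-4\kappa)v_p.\qquad∎$$

## V. EXAMPLES

The examples are evaluated from the formulas above and do not rely on a numerical solver.

### A. Two Planar Instances

**Example 5.1:** For the five-anchor instance in [13, Example 5.1], the reported solution is $(-2.0189,\,2.9585)$ and the reported multiplier is $u_{m+1}=1.1122$. The Slater condition fails, so the existence result of [13] does not apply. After centering,
$$S=\begin{bmatrix}26&44\\44&98.8\end{bmatrix},\qquad x\approx(-5.02,\ 6.16),\qquad\rho\approx-2.22,\qquad\tau_1(x)\approx15.7.$$
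Thm. 4.1 thus explains the success observed there.

**Example 5.2:** Take the anchors $(1,0),(-1,0),(0,1),(0,-1)$ and the squared ranges $3,7,6,6$. Then $S=2I$, $\hat x=(1,0)$, $\gamma=9/2$, and $c=(2,6,5,5)\notin\mathrm{range}\,\overline A$. Conditions (16) and (17) hold with $x=(2,0)$ and $\rho=-4>-8$. So (H1) and (H2) hold, and $\tau_\omega(x)=32/(4+9\omega)$. Thm. 4.1 gives the following outcomes.

| Weight | Duality gap | Dual solution |
|---|---|---|
| $\omega<4/9$ | zero | exists, and can be chosen regular |
| $\omega=4/9$ | zero | none |
| $\omega>4/9$, including $\omega=1$ | positive | none |

### B. Distant Sources

The next result shows that the failure in Example 5.2 does not require large errors.

**Proposition 5.3:** Assume (H1), $r\ge2$ and $\omega=1$. Fix a unit vector $u\in\Re^r$ and $g\in\Re^m$, and let $r_i=\|\ell u-a_i\|+g_i/\ell^2$. Put
$$\zeta:=u^TS^{-1}A^Tg,\qquad\sigma_u:=\min\{v^TSv:\ \|v\|=1,\ v\perp u\}.$$
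For all sufficiently large $\ell$, (H2) holds, the gap is positive if $\zeta>\sigma_u$, and the gap is zero if $\zeta<\sigma_u$. If the $g_i$ are independent $N(0,s^2)$ variables with $s>0$, then the probability of a positive gap tends to
$$\Phi\Big(-\frac{\sigma_u}{s\sqrt{u^TS^{-1}u}}\Big)\qquad(\ell\to\infty),$$
where $\Phi$ is the standard normal distribution function.

*Proof:* The errors in the squared ranges are $2g_i/\ell+O(\ell^{-2})$. Hence
$$\hat x=\ell u-S^{-1}A^Tg/\ell+O(\ell^{-2}),\qquad\gamma=\ell^2+O(\ell^{-1}),$$
and $\|\hat x\|^2-\gamma\to-2\zeta$. For a global minimizer $x$ we have $f(x)\le f(\ell u)=O(\ell^{-2})$, so (15) gives $x=\ell u+O(\ell^{-1})$.

By (16), $x-\hat x=-\frac\rho4S^{-1}x$. Substituting this in (17) gives
$$\rho\Big(\frac1{2m}+\frac14(x+\hat x)^TS^{-1}x\Big)=\|\hat x\|^2-\gamma.$$
Thus $\ell^2\rho\to-4\zeta/(u^TS^{-1}u)$. In particular $\rho\to0$, and (H2) eventually holds.

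Next, $\lambda_{\min}(S+\frac m{m+1}xx^T)\to\sigma_u$. For the upper bound, test unit vectors orthogonal to $x$. For the lower bound, note that the minimizing unit vectors $v$ have $v^Tx$ bounded, so their limit points are orthogonal to $u$. Consequently
$$\ell^2\big(\rho+\tau_1(x)\big)\to\frac{4(\sigma_u-\zeta)}{u^TS^{-1}u},$$
and Thm. 4.1(i) applies. In the random case $\zeta\sim N(0,s^2u^TS^{-1}u)$, and dominated convergence gives the stated limit. ∎

The limiting probability approaches $1/2$ as $s$ grows, although for each $s$ the range errors tend to zero like $\ell^{-2}$.

## VI. CONCLUSION

When the anchors affinely span the space, the Lagrangian dual of the SSLP has zero gap exactly when $\rho\ge-\tau_\omega(x)$. It has a solution exactly when this inequality is strict or the linearized range equations are consistent. The unweighted dual of [13] is therefore weaker than the GTRS. With a sufficiently small weight on the source, the two approaches are equivalent under the assumptions (H1) and (H2) of [4] alone, and (H2) is necessary for this.

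For several sources, the criterion and the noise bound require all pairwise distances. Missing measurements and inequality constraints on distances are not covered. We also do not know the best power of $\alpha$ in Thm. 3.5.
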